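# SECOND-ORDER STABILITY IN STOCHASTIC PROGRAMMING – GENERALIZED SIMPLE RECOURSE WITH ORDERED OR CONCAVE INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková proved that the optimal value of a generalized simple recourse problem changes by $O(\sum\delta_i)$ when the mass of the $i$-th marginal distribution is moved by at most $\delta_i$. We determine the change up to an error $O((\sum\delta_i)^2)$, uniformly over all such perturbations. The feasible set may be any compact set, and no uniqueness or growth condition is needed. We assume that the integrands are ordered, as they are for random right-hand sides with concave Lipschitz recourse profits, and that the marginal densities have bounded variation. The estimate holds for almost every translate of the distribution, with explicit bounds on the mean error. Neither the order condition nor the exceptional translates can be dropped, and the quadratic dependence on the number of components is optimal. For jointly concave problems we find the exact worst-case error for every pair of distributions with finite means. We apply the results to empirical estimates.

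**Key words:** stochastic programming, generalized simple recourse, second-order stability, Kolmogorov metric, empirical estimates.

## 1. Introduction

Throughout the paper,

- $\xi=(\xi_1,\dots,\xi_l)$ is a random vector with distribution function $F$ and right-continuous marginal distribution functions $F_i$;
- $F_a(z)=F(z-a)$ is the translate of $F$ by $a\in\mathbb R^l$;
- $X\subset\mathbb R^n$ is a nonempty compact set;
- $f_i(x)$, $g_i(x,z)$, $h_i^+(y)$, $h_i^-(y)$ are continuous real functions of $x\in X$ and $z,y\in\mathbb R$;
- $[u]_+=\max(u,0)$.

A decision $x$ is taken before $\xi$ is observed, and the differences $\xi_i-f_i(x)$ are compensated afterwards. Put

$$\psi_i(u)=\max\{h_i^+(y^+)+h_i^-(y^-):\ y^+-y^-=u,\ y^\pm\ge0\},$$

$$\varphi_i(x,z)=g_i(x,z)+\psi_i(z-f_i(x)).$$

The generalized simple recourse problem of Kaňková [7] is to find

$$\varphi(F)=\max_{x\in X}J_F(x),\qquad J_F(x)=\sum_{i=1}^l\int\varphi_i(x,z)\,dF_i(z).\tag{1}$$

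Its solution set is denoted by $S(F)$. We always make the following assumption, which holds under the hypotheses of [7, Theorem 1].

**(A)** Each $\varphi_i$ is finite and continuous on $X\times\mathbb R$. Its difference quotients in $z$ lie in an interval $[\alpha_i,\alpha_i+q_i]\subset[-L_i,L_i]$, with $q_i>0$, that does not depend on $x$. All distributions considered have finite means.

Suppose that the marginals of $G$ lie in the bands

$$F_i(z-\delta_i)\le G_i(z)\le F_i(z+\delta_i),\qquad z\in\mathbb R,\quad i=1,\dots,l.\tag{2}$$

Then

$$|\varphi(G)-\varphi(F)|\le\sum_iL_i\int|F_i-G_i|\,dz\le\sum_iL_i\delta_i.\tag{3}$$

The outer inequality is the main theorem of [7]. The Wasserstein bound in the middle is its later refinement (see [8]).

The order of (3) cannot be improved, since the optimal value usually does move linearly. Our aim is to determine this movement with a quadratically small error. For $x^0\in S(F)$, integration by parts gives

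$$\varphi(G)-\varphi(F)=\sum_i\int\partial_z\varphi_i(x^0,z)\,(F_i-G_i)(z)\,dz+R(F,G,x^0),\tag{4}$$

where

$$R(F,G,x^0)=\varphi(G)-J_G(x^0)\ge0.$$

The linear term is explicit once the unperturbed problem is solved. The remainder $R$ is the loss from keeping $x^0$ when the distribution changes to $G$. The argument behind (3) gives only $R=O(\sum\delta_i)$.

Our main result is Theorem 1. For ordered integrands and marginal densities of bounded variation, it gives $R=O((\sum\delta_i)^2)$ at almost every translate of $F$, uniformly over (2). For ordered integrands it also gives a bound quadratic in the Kolmogorov distances, at almost every translate, under the distributional hypotheses of [7, Theorem 2]. Theorem 2 treats jointly concave problems, where no translate is exceptional. Theorem 3 concerns sharpness, and Theorem 4 concerns empirical estimates.

REMARKS. 1. In Theorem 1 the first stage may be nonconvex or mixed-integer, and $G$ may be discrete.

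2. Our results do not cover every problem admitted in [7]. Theorem 3 shows that the conclusion of Theorem 1 is false in that generality.

3. In [7] the constant in (3) is printed as the maximum of the Lipschitz constants of $g_i,h_i^+,h_i^-$. The constant of $g_i$ must in fact be added to the larger of the other two. For example, if $l=1$, $f_1=0$, $g_1=-z$, $h_1^\pm(y)=-y$ and $\xi\ge0$, a shift by $\delta>0$ changes the value by $2\delta$.

## 2. Definitions and auxiliary assertions

DEFINITION. The integrand $\varphi_i$ is *ordered* if for all $x,y\in X$ the function $z\mapsto\varphi_i(x,z)-\varphi_i(y,z)$ is monotone. The direction may depend on $x$ and $y$.

Adding a continuous function of $x$ to $\varphi_i$ affects neither this property nor the constants in (A).

**Lemma 1.** *If $g_i$ does not depend on $z$ and $h_i^\pm$ are concave, then $\varphi_i$ is ordered, whatever $X$, $f_i$ and $g_i$ are.*

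*Proof.* The function $\psi_i$ is concave, being a partial maximum of a concave function under linear constraints. Hence $\psi_i(z-t)-\psi_i(z-t')$ is nondecreasing in $z$ when $t\ge t'$. Take $f_i(x)$ and $f_i(y)$, in the appropriate order, for $t$ and $t'$. ∎

In particular, linear simple recourse with a random right-hand side is covered. A random cost term $\varphi_i(x,z)=c(x)z$ is also ordered.

**Lemma 2.** *Let $k\ge0$ be integrable, with total variation $V<\infty$ on $\mathbb R$.*

*a) If $0\le\sigma\le q$ almost everywhere, then $t\mapsto\int\sigma(z+t)k(z)\,dz$ is Lipschitz with constant $qV/2$.*

*b) If $k$ is the density of $F_i$ and $G_i$ satisfies (2), then*

$$\int\big[\,|F_i-G_i|-\delta_ik\,\big]_+\,dz\le V\delta_i^2/2.$$

*Proof.* The function $k(\cdot+u)-k$ has integral zero and $L^1$ norm at most $V|u|$. Its positive and negative parts therefore have integrals at most $V|u|/2$. A change of variable gives a). By (2), the integrand in b) is at most

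$$\int_0^{\delta_i}\big([k(z-u)-k(z)]_++[k(z+u)-k(z)]_+\big)\,du.$$

Integration over $z$ gives b). ∎

We shall use three classical inequalities.

- *Hardy–Littlewood* [14, Theorem 7.4]. For a finite measure $\mu$ on $\mathbb R$, put $M\mu(t)=\sup_{\tau>0}\mu([t-\tau,t+\tau])/(2\tau)$. The set $\{M\mu>\lambda\}$ has Lebesgue measure at most $3\mu(\mathbb R)/\lambda$.
- *Dvoretzky–Kiefer–Wolfowitz–Massart* [10]. The Kolmogorov distance $\kappa$ between a distribution function on $\mathbb R$ and its empirical version from $N$ independent observations satisfies $P\{\kappa>t\}\le2e^{-2Nt^2}$. Hence $E\kappa^2\le1/N$.
- *Efron–Stein* [17]. If $Y$ is a square integrable function of independent variables, and $Y^{(j)}$ is obtained by replacing the $j$-th variable by an independent copy, then $\operatorname{Var}Y\le\frac12\sum_jE(Y-Y^{(j)})^2$.

Write $J(x,a)=J_{F_a}(x)$. By (A) and dominated convergence, $J$ is continuous, so $a\mapsto S(F_a)$ has a closed graph. Since $X$ is compact, the maximum and minimum over $S(F_a)$ of a jointly continuous function are semicontinuous, hence Borel, in all parameters.

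## 3. Stability studies for one component

In Lemmas 3 and 4 we fix an index $i$ for which $\varphi_i$ is ordered. We also fix a function $k_i\ge0$ of total variation $V_i<\infty$ such that

$$k_i(z)\,dz\le dF_i(z)\quad\text{as measures}.\tag{5}$$

Put

$$c=\frac{q_iV_i}2,\qquad \sigma_x=\partial_z\varphi_i(x,\cdot)-\alpha_i,\qquad T_i(x,t)=\int\sigma_x(z+t)k_i(z)\,dz.$$

Then $0\le\sigma_x\le q_i$ and $0\le T_i\le q_i$. Any two functions $\sigma_x,\sigma_y$ satisfy either $\sigma_x\ge\sigma_y$ almost everywhere or the reverse inequality. By Lemma 2a), both $T_i(x,\cdot)$ and $T_i(x,\cdot)-T_i(y,\cdot)$ are Lipschitz with constant $c$.

The integral of $\sigma_x$ over a bounded interval is continuous in $x$. Approximating $k_i$ in $L^1$ by step functions, we see that $T_i$ is jointly continuous.

Keep the coordinates of $a$ other than the $i$-th fixed. Write $j(x,t)$ and $S(t)$ for $J(x,a)$ and $S(F_a)$ with $a_i$ replaced by $t$. Define

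$$\pi(t)=ct+\min_{x\in S(t)}T_i(x,t),$$

$$H_i(a,\tau)=\frac{\pi(a_i+\tau)-\pi(a_i-\tau)}{\tau}+\frac c2,\qquad K_i(a)=\sup_{\tau>0}H_i(a,\tau).$$

The next lemma takes the place of a growth condition.

**Lemma 3.** *The function $\pi$ is nondecreasing. For all $a\in\mathbb R^l$, $x^0\in S(F_a)$, $x\in X$ and $\tau>0$,*

$$J(x,a)-J(x^0,a)+\tau\,|T_i(x,a_i)-T_i(x^0,a_i)|\le\tau^2H_i(a,\tau).\tag{6}$$

*Proof.* Write $T=T_i$. If $\sigma_x\ge\sigma_y$, then $w=\varphi_i(x,\cdot)-\varphi_i(y,\cdot)$ is nondecreasing. For $t<t'$, (5) and Fubini's theorem give

$$\begin{aligned}[j(x,t')-j(y,t')]-[j(x,t)-j(y,t)]&=\int[w(z+t')-w(z+t)]\,dF_i(z)\\&\ge\int_t^{t'}[T(x,u)-T(y,u)]\,du.\end{aligned}\tag{7}$$

Now let $t<t'$, $x\in S(t)$ and $y\in S(t')$. We claim that $T(x,t)\le T(y,t)$. This is clear if $\sigma_x\le\sigma_y$. Otherwise (7) applies. Its left side is nonpositive, and its last integrand is continuous and nonnegative, so $T(x,t)=T(y,t)$. The claim and the Lipschitz property give

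$$T(x,t)+ct\le T(y,t')+ct'.\tag{8}$$

In particular, $\pi$ is nondecreasing.

To prove (6), let $x\in X$ be arbitrary, put $t=a_i$ and fix $e\in\{-1,1\}$. Choose $y\in S(t+e\tau)$ attaining the minimum in $\pi(t+e\tau)$. We show that

$$j(x,t)+e\tau T(x,t)\le j(x^0,t)+e\tau T(y,t)+c\tau^2/2.\tag{9}$$

If $e(\sigma_x-\sigma_y)\le0$, this follows from the optimality of $x^0$. Otherwise $e(\sigma_x-\sigma_y)\ge0$. Apply (7) on the interval between $t$ and $t+e\tau$, interchanging $x$ and $y$ if $e=-1$. Since the last integrand in (7) is $c$-Lipschitz,

$$[j(x,t+e\tau)-j(y,t+e\tau)]-[j(x,t)-j(y,t)]\ge e\tau[T(x,t)-T(y,t)]-c\tau^2/2.$$

The first bracket is nonpositive, and $j(y,t)\le j(x^0,t)$. This proves (9).

By (8), the number $T(x^0,t)+ct$ lies between $\pi(t-\tau)$ and $\pi(t+\tau)$. Therefore

$$\begin{aligned}e[T(y,t)-T(x^0,t)]&\le e[T(y,t+e\tau)-T(x^0,t)]+c\tau\\&=e[\pi(t+e\tau)-T(x^0,t)-ct]\\&\le\pi(t+\tau)-\pi(t-\tau).\end{aligned}$$

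Combining this with (9) for both signs $e$ gives (6). ∎

From now on, $\nu$ is the uniform distribution on an arbitrary axis-parallel cube of side $A$ in $\mathbb R^l$, and

$$C_i=2q_i\,(V_i+1/A).\tag{10}$$

**Lemma 4.** *For all $\tau,\lambda>0$,*

$$\int H_i(a,\tau)\,d\nu(a)\le C_i,\qquad \nu\{K_i>\lambda\}\le5C_i/\lambda.$$

*Proof.* Each $H_i(\cdot,\tau)$ is Borel. Since $\pi$ is monotone, the supremum defining $K_i$ may be taken over rational $\tau$, so $K_i$ is Borel too. By Fubini's theorem we may fix the other coordinates and let $t=a_i$ range over $[b,b+A]$.

The function $p(t)=\pi(t)-ct$ has values in $[0,q_i]$. Hence

$$\int_b^{b+A}[p(t+\tau)-p(t-\tau)]\,dt=\int_{b+A-\tau}^{b+A+\tau}p-\int_{b-\tau}^{b+\tau}p\le2\tau q_i.$$

The mean of $H_i$ is thus at most $2q_i/A+5c/2\le C_i$.

For the second bound we may assume $\lambda>5C_i$. Let $\mu$ be the Stieltjes measure of $\pi$, restricted to $[b-A,b+2A]$. Its mass is at most $q_i+3Ac\le\frac34AC_i$.

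For $\tau\ge A$ we have $H_i\le q_i/A+5c/2<\lambda$. For $\tau<A$ we have $H_i\le2M\mu(t)+c/2$, and $c/2\le\lambda/10$. So $K_i>\lambda$ implies $M\mu(t)>9\lambda/20$. By the Hardy–Littlewood inequality, such points $t$ form a set of measure at most $5AC_i/\lambda$. ∎

The last lemma of this section is needed only for concave problems. In it, $F$ and $G$ are distribution functions on $\mathbb R$. Put

$$D(F,G)=\sup\Big\{\int_t^y(\alpha-G(z))\,dz:\ t,y\in\mathbb R,\ F(t-)\le\alpha\le F(t)\Big\},\tag{11}$$

where the integral is oriented.

**Lemma 5.** *Let $u$ be concave on $\mathbb R$, with slopes in an interval of length $q$. Let $\gamma$ be a Borel function equal at each point to one of the one-sided derivatives of $u$. Put $\xi=F^{-1}(U)$ and $\eta=G^{-1}(U)$, with $U$ uniform on $(0,1)$. Then*

$$E[u(\xi)+\gamma(\xi)(\eta-\xi)-u(\eta)]\le qD(F,G).$$

*Proof.* Let $\beta=u'(-\infty)$ and $\mu=-u''$, a measure of mass at most $q$. Let $\Gamma_t$ be the event $\{\xi>t\}$ if $\gamma(t)=u'(t-)$, and $\{\xi\ge t\}$ otherwise. Then

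$$\gamma(\xi)=\beta-\int1_{\Gamma_t}\,d\mu(t),\qquad u(\eta)-u(\xi)=\beta(\eta-\xi)-\int\big([\eta-t]_+-[\xi-t]_+\big)\,d\mu(t).$$

Since $[\xi-t]_+=1_{\Gamma_t}(\xi-t)$, the random variable in the assertion equals

$$\int\big([\eta-t]_+(1-1_{\Gamma_t})+[t-\eta]_+1_{\Gamma_t}\big)\,d\mu(t).$$

Up to a null set, $\Gamma_t=\{U>\alpha\}$ with $\alpha=F(t)$ or $\alpha=F(t-)$. The expectation of the integrand is therefore

$$\int_t^\infty[\alpha-G]_+\,dz+\int_{-\infty}^t[G-\alpha]_+\,dz.$$

As $G$ is monotone, at most one of these terms is nonzero, and their sum is $\sup_y\int_t^y(\alpha-G)\,dz\le D(F,G)$. Tonelli's theorem finishes the proof. ∎

## 4. Stability results

We now return to problem (1) with $l$ components.

**Theorem 1.** *Let all $\varphi_i$ be ordered, and let $k_i\ge0$ be functions of total variation $V_i<\infty$ satisfying (5). There are Borel functions $B(a,\delta)$ and $K_i(a)$ with the following properties.*

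*a) For every $a\in\mathbb R^l$, $\delta\in[0,\infty)^l$, $x^0\in S(F_a)$ and every $G$,*

$$0\le R(F_a,G_a,x^0)\le B(a,\delta)+\sum_iq_i\int\big[\,|F_i-G_i|-\delta_ik_i\,\big]_+\,dz,\tag{12}$$

$$B(a,\delta)\le\Big(\sum_i\delta_i\sqrt{K_i(a)}\Big)^2.\tag{13}$$

*b) With $\nu$ and $C_i$ as in (10), for all $\delta$ and all $\lambda>0$,*

$$\int B(a,\delta)\,d\nu(a)\le\Big(\sum_i\delta_i\sqrt{C_i}\Big)^2,\qquad\nu\{K_i>\lambda\}\le\frac{5C_i}\lambda.\tag{14}$$

*In particular, all $K_i(a)$ are finite for almost every $a\in\mathbb R^l$.*

*Proof.* Take $K_i$ from Section 3, and put

$$B(a,\delta)=\max_{x^0\in S(F_a),\ x\in X}\Big\{J(x,a)-J(x^0,a)+\sum_i\delta_i|T_i(x,a_i)-T_i(x^0,a_i)|\Big\}.\tag{15}$$

Let $x\in X$ and $w_i=\varphi_i(x,\cdot)-\varphi_i(x^0,\cdot)$. Integration by parts gives

$$J_{G_a}(x)-J_{G_a}(x^0)=J(x,a)-J(x^0,a)+\sum_i\int w_i'(z+a_i)(F_i-G_i)(z)\,dz.$$

The derivative $w_i'$ has constant sign, and $|w_i'|\le q_i$. The $i$-th integral is therefore at most

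$$\delta_i|T_i(x,a_i)-T_i(x^0,a_i)|+q_i\int\big[\,|F_i-G_i|-\delta_ik_i\,\big]_+\,dz.$$

Maximizing over $x$ gives (12).

In estimating $B$ we omit the indices with $\delta_i=0$; if none remain, $B=0$. Take weights $\theta_i>0$ with sum one. The expression in braces in (15) equals

$$\sum_i\theta_i\Big\{J(x,a)-J(x^0,a)+\frac{\delta_i}{\theta_i}|T_i(x,a_i)-T_i(x^0,a_i)|\Big\}.$$

Lemma 3 with $\tau=\delta_i/\theta_i$ yields

$$B(a,\delta)\le\sum_i\frac{\delta_i^2}{\theta_i}\,H_i\Big(a,\frac{\delta_i}{\theta_i}\Big).$$

To obtain (13), bound $H_i$ by $K_i$ and take the infimum over the weights. To obtain (14), choose $\theta_i$ proportional to $\delta_i\sqrt{C_i}$ and apply Lemma 4. ∎

The bounds (14) depend on the optimization problem only through the numbers $q_i$. They involve neither the dimension $n$ nor the size or shape of $X$.

We first apply Theorem 1 to the bands. Let $r(a,\delta)$ be the supremum of $R(F_a,G_a,x^0)$ over $x^0\in S(F_a)$ and all $G$ satisfying (2). Note that $G_a$ then ranges over the whole band around $F_a$.

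**Corollary 1.** *Let all $\varphi_i$ be ordered, and let $F_i$ have a density $k_i$ of total variation $V_i<\infty$. Then*

$$r(a,\delta)\le B(a,\delta)+\tfrac12\sum_iq_iV_i\delta_i^2,\tag{16}$$

*with $B$ satisfying (13) and (14). For $x^0\in S(F_a)$ put $m_i=E|\partial_z\varphi_i(x^0,\xi_i+a_i)|\le L_i$. Every $G$ in (2) satisfies*

$$|\varphi(G_a)-\varphi(F_a)|\le\sum_im_i\delta_i+B(a,\delta)+\tfrac12\sum_i(L_i+q_i)V_i\delta_i^2.\tag{17}$$

*For almost every $a$, the supremum of the left side over (2) is $\sum_im_i\delta_i+o(\sum_i\delta_i)$ as $\delta\to0$.*

*Proof.* Inequality (16) follows from (12) and Lemma 2b). The same lemma bounds the absolute value of the linear term in (4) by $\sum_i(m_i\delta_i+L_iV_i\delta_i^2/2)$. This gives (17).

For the matching lower bound, let $G_i$ be the distribution function of $\xi_i+\delta_i\operatorname{sign}\partial_z\varphi_i(x^0,\xi_i+a_i)$. It satisfies (2). The derivative exists almost surely, so by dominated convergence the linear term is $\sum_i\delta_i(m_i+o(1))$. Finally, $R\ge0$. ∎

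Thus, at almost every translate, the exact first-order constants in Kaňková's theorem are the $m_i$.

Put $\kappa_i=\sup_z|F_i(z)-G_i(z)|$. The distributional hypothesis of [7, Theorem 2] is the following.

**(K)** Each $F_i$ is supported by a compact interval $Z_i$ and has a density at least $\vartheta_i>0$ there. Each $G_i$ is concentrated on $Z_i$.

**Corollary 2.** *Let all $\varphi_i$ be ordered and let (K) hold. Then for every $a$ and $x^0\in S(F_a)$,*

$$R(F_a,G_a,x^0)\le B\big(a,(\kappa_i/\vartheta_i)_i\big)\le\Big(\sum_i\frac{\kappa_i}{\vartheta_i}\sqrt{K_i(a)}\Big)^2,$$

*and (14) holds with $V_i=2\vartheta_i$.*

*Proof.* Take $k_i=\vartheta_i1_{Z_i}$ and $\delta_i=\kappa_i/\vartheta_i$. The integrals in (12) vanish. ∎

The next theorem needs no order condition, density or translation. It applies, for example, when $X$ is convex, the $g_i$ are jointly concave, the $h_i^\pm$ are concave and the $f_i$ are affine.

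**Theorem 2.** *Let $X$ be convex, and let $\Phi(x,z)=\sum_i\varphi_i(x,z_i)$ be jointly concave. For all $F$, $G$ and $x^0\in S(F)$,*

$$0\le R(F,G,x^0)\le\sum_iq_iD(F_i,G_i).\tag{18}$$

*For any given $F$, $G$ and $q_1,\dots,q_l$, the right side is the supremum of $R$ over all such problems, and already over linear ones. Moreover,*

- *$D(F_i,G_i)\le\delta_i\kappa_i$ under (2);*
- *$D(F_i,G_i)\le M_i\delta_i^2/2$ under (2), if $F_i$ has a density at most $M_i$;*
- *$D(F_i,G_i)\le\kappa_i^2/(2\vartheta_i)$ under (K).*

*Proof.* Only the marginals matter, so we take $\xi_i=F_i^{-1}(U)$ and $\eta_i=G_i^{-1}(U)$. Put $\Delta_i=E[\eta_i\mid\xi_i]-\xi_i$. For $x\in X$ and $\varepsilon>0$, concavity and the optimality of $x^0$ give

$$E\Phi(x^0,\xi-\varepsilon\Delta)+\varepsilon E\Phi(x,\xi+\Delta)\le(1+\varepsilon)E\Phi\Big(\frac{x^0+\varepsilon x}{1+\varepsilon},\xi\Big)\le(1+\varepsilon)J_F(x^0).$$

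Jensen's inequality, applied to each component, gives $J_G(x)\le E\Phi(x,\xi+\Delta)$. Rearranging, dividing by $\varepsilon$ and using dominated convergence as $\varepsilon\downarrow0$, we obtain

$$J_G(x)\le J_F(x^0)+\sum_iE[\gamma_i\Delta_i].$$

Here $\gamma_i$ is the left derivative of $u_i=\varphi_i(x^0,\cdot)$ at $\xi_i$ if $\Delta_i\ge0$, and the right derivative otherwise. It is a Borel function of $\xi_i$, so $E[\gamma_i\Delta_i]=E[\gamma_i(\eta_i-\xi_i)]$. Hence

$$R\le\sum_iE[u_i(\xi_i)+\gamma_i(\eta_i-\xi_i)-u_i(\eta_i)],$$

and Lemma 5 gives (18).

For exactness, take $t,y,\alpha$ as in (11) for the pair $F_i,G_i$. Consider the integrand

$$-q_i\big(\alpha[z-x_i]_++(1-\alpha)[x_i-z]_+\big),$$

with $x_i$ in a compact interval containing $t$ and $y$. The point $t$ is optimal under $F_i$. Under $G_i$, passing from $t$ to $y$ gains $q_i\int_t^y(\alpha-G_i)\,dz$. Products of these problems approach the right side of (18).

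For the last three bounds, consider $y>t$ in (11); the case $y<t$ is symmetric. The integrand is at most $F_i(t)-G_i(z)\le\kappa_i$. Under (2) it is also at most $F_i(t)-F_i(z-\delta_i)$. This is nonpositive for $z\ge t+\delta_i$, and at most $M_i(t+\delta_i-z)$ before that point if the density is bounded by $M_i$. Under (K) the integrand can be positive only when $t,z\in Z_i$, and it is then at most $\kappa_i-\vartheta_i(z-t)$. Integration gives the three bounds. ∎

REMARK. Suppose that $X$ is convex and $\Phi(\cdot,z)$ is strongly concave with parameter $\rho$, as in [7, Corollary 1]. This means that $\Phi(\cdot,z)+\rho\|\cdot\|^2$ is concave. The optimal solutions then satisfy $\rho\|x(F)-x(G)\|^2\le R(F,G,x(F))$. Wherever the quadratic bounds above apply, the Hölder exponent $1/2$ of that corollary improves to $1$.

We turn to sharpness. In the *uniform model*, each $F_i$ is uniform on $[-2,2]$, $g_i=0$, $f_i(x)=x_i$ and $h_i^\pm(y)=-2y$. We take $\nu$ uniform on $[-\frac12,\frac12]^l$. Direct integration gives

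$$J(x,a)=-2l-\tfrac12\|x-a\|^2\qquad\text{if all }|x_i-a_i|\le2.\tag{19}$$

Here $q_i=4$, $V_i=1/2$ and $C_i=12$. For every $X$, the mean of the right side of (16) is at most $13(\sum\delta_i)^2$.

**Theorem 3.** *a) Let $l=1$ and suppose that $\varphi_1$ is not ordered. One can restrict $X$ to two points, add a function of $x$ to $\varphi_1$, and choose a smooth compactly supported density so that, for some $\varepsilon>0$ and all small $\delta$,*

$$r(a,\delta)\ge\varepsilon\delta\qquad\text{whenever }|a|\le\varepsilon\sqrt\delta.$$

*Every Borel majorant of $r(\cdot,\delta)$ then has mean at least $2\varepsilon^2\delta^{3/2}$ on $[-\frac12,\frac12]$.*

*b) In the uniform model with $l\ge32$ there is a set $X\subset\{-1,1\}^l$ such that, for $\delta_i=16/l$, every Borel majorant of $r(\cdot,\delta)$ has $\nu$-mean at least $(\sum\delta_i)^2/64$.*

*Proof.* a) Choose $x,y$ such that $w=\varphi_1(x,\cdot)-\varphi_1(y,\cdot)$ is not monotone. Then $w'$ takes each sign on a set of positive measure. Hence there are smooth compactly supported densities $\rho_\pm$ for which the smooth functions $W_\pm(t)=\int w(z+t)\rho_\pm(z)\,dz$ satisfy $W_+'(0)>0>W_-'(0)$.

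Choose $\lambda\in(0,1)$ so that $W=\lambda W_++(1-\lambda)W_-$ has $W'(0)=0$. Let $F$ have density $\lambda\rho_++(1-\lambda)\rho_-$. Restrict $X$ to $\{x,y\}$ and add $W(0)$ to the profit of $y$.

The distributions $G^\pm$ with densities $\lambda\rho_+(\cdot\mp\delta)+(1-\lambda)\rho_-$ satisfy (2). Under $G_a^\pm$, the objective at $x$ minus that at $y$ is

$$W(a)-W(0)+\lambda[W_+(a\pm\delta)-W_+(a)]=O(a^2)\pm\delta\big(\lambda W_+'(0)+o(1)\big)$$

as $a,\delta\to0$. For small $\varepsilon$ and $\delta$ and for $|a|\le\varepsilon\sqrt\delta$, these two numbers have opposite signs and absolute values at least $\varepsilon\delta$. Whichever point is $x^0$, one of $G^\pm$ gives $R\ge\varepsilon\delta$.

b) As in the Gilbert–Varshamov construction, take a maximal set $Y\subset\{-1,1\}^l$ whose distinct elements have scalar products at most $l/2$. By Hoeffding's inequality, a fixed sign vector has scalar product above $l/2$ with a fraction at most $e^{-l/8}$ of all sign vectors. Thus $|Y|\ge e^{l/8}$. Distinct elements of $Y$ are at $\ell_1$ distance at least $l/2$.

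Order $Y$ at random, independently of $a\sim\nu$, and let $Y_j$ consist of its first $j$ elements. Let $s_j$ be the expected maximum of $\langle x,a\rangle$ over $Y_j$. For $j\ge2$, let $d_j$ be the expected gap between the largest and second largest values. Ties have probability zero. Given $Y_j$ and $a$, the last element is the maximizer with probability $1/j$, so $s_j-s_{j-1}=d_j/j$.

We have $s_1=0$, $s_{|Y|}\le E\|a\|_1=l/4$, and

$$\sum_{j=2}^{|Y|}\frac1j\ge\frac12\ln|Y|\ge\frac l{16}.$$

Hence $d_j\le4$ for some $j$. Fix a realization $X$ of this $Y_j$ whose gap $d(a)$ has $\nu$-mean at most $4$.

By (19), on sign vectors the objective is $\langle x,a\rangle$ plus a term independent of $x$, provided $a\in[-1,1]^l$. Let $x^0$ and $x'$ be the best and second best points of $X$. Translate $F$ by $(16/l)\operatorname{sign}(x'-x^0)$ to obtain $G$. Since $16/l\le1/2$,

$$r(a,\delta)\ge\frac{16}l\|x'-x^0\|_1-d(a)\ge8-d(a).$$

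The mean of the right side is at least $4=(\sum\delta_i)^2/64$. ∎

REMARKS. 1. For one component, Corollary 1 and part a) give a characterization. The mean remainder is $O(\delta^2)$ for all compact subsets of $X$, all added continuous profits of $x$ and all densities of bounded variation if and only if the integrand is ordered.

2. By part b), the factor $l^2$ in the mean bound $O(l^2\max\delta_i^2)$ is optimal. For jointly concave problems with bounded densities, Theorem 2 reduces it to $l$.

3. Exceptional translates do occur. In the uniform model with $l=1$ and $X=\{-1,1\}$, formula (19) gives $r(0,\delta)\ge2\delta$ for $\delta\le1$.

4. The exponent two is optimal. In the uniform model with $X=[-3,3]^l$, formula (19) gives $r(a,\delta)\ge\frac12\sum\delta_i^2$ throughout the cube when all $\delta_i\le1$.

## 5. Applications to empirical estimates

For each $i$, let $F_i^N$ be the empirical distribution function of $N_i$ independent observations of $\xi_i$. Let $F^N$ have these marginals. Its translate $F_a^N$ is the corresponding estimate of $F_a$. Denote the bias by

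$$b(a)=E\varphi(F_a^N)-\varphi(F_a).$$

**Theorem 4.** *Let all $\varphi_i$ be ordered, and let the $F_i$ satisfy (K). Take $K_i$ from Corollary 2 and $C_i=2q_i(2\vartheta_i+1/A)$.*

*a) Whatever the dependence between the $l$ samples,*

$$0\le b(a)\le\Big(\sum_i\frac1{\vartheta_i}\sqrt{\frac{K_i(a)}{N_i}}\Big)^2.$$

*b) If the $l$ samples are mutually independent, then*

$$\int b\,d\nu\le\sum_i\frac{C_i}{\vartheta_i^2N_i},$$

$$\int E|\varphi(F_a^N)-\varphi(F_a)|\,d\nu(a)\le\Big(\sum_i\frac{L_i^2\operatorname{Var}\xi_i}{N_i}\Big)^{1/2}+\sum_i\frac{C_i}{\vartheta_i^2N_i}.$$

*Proof.* a) For a fixed $x^0\in S(F_a)$, the linear term in (4) has mean zero. Thus $b(a)=ER(F_a,F_a^N,x^0)$. Apply Corollary 2, Minkowski's inequality and $E\kappa_i^2\le1/N_i$.

b) We replace the marginals one at a time, as in Lindeberg's method. Let $v_i(a)$ be the optimal value at the translate $a$ when the first $i$ marginals are empirical and the others are exact.

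Fix the first $i-1$ samples and the coordinates $a_j$, $j\ne i$. The other components then contribute a continuous function of $x$, which we add to $\varphi_i$. This gives an ordered problem with one component and the same $q_i$. Choose its solution $x^0$ without reference to the $i$-th sample.

By (4) and Corollary 2, $v_i(a)-v_{i-1}(a)$ is a linear term plus a remainder of at most $B^{(i)}(a_i,\kappa_i/\vartheta_i)$. Here $B^{(i)}$ is the function (15) for the one-component problem. By independence, the linear term has conditional mean zero.

The function $B^{(i)}$ is jointly Borel in its arguments and the fixed data, by the last paragraph of Section 2. Also, $\kappa_i$ does not depend on $a$. Integrating first over $a_i$ and using (14), we get

$$\int E[v_i-v_{i-1}]\,d\nu\le\frac{C_iE\kappa_i^2}{\vartheta_i^2}\le\frac{C_i}{\vartheta_i^2N_i}.$$

Summation over $i$ proves the bias bound.

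Changing one observation of $\xi_i$ from $z$ to $z'$ changes $\varphi(F_a^N)$ by at most $L_i|z-z'|/N_i$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\varphi(F_a^N)\le\sum_i\frac{L_i^2\operatorname{Var}\xi_i}{N_i}.$$

The mean absolute error is at most the standard deviation plus the bias. ∎

REMARK. Let all $N_i=N$, with the other constants fixed. First-order bounds give a mean error $O(l/\sqrt N)$. Part b) gives $O(\sqrt{l/N}+l/N)$ on average over translates, for every compact feasible set.

The bias order $l/N$ is attained. In the uniform model with $X=[-3,3]^l$ and odd $N$, the sample medians are optimal, and the means of uniform order statistics give $b(a)=2l/N$ on the cube.

Averaging cannot be omitted. In the same model with $X=\{-1,1\}^l$,

$$b(0)=l\,E\Big|\frac1N\sum_{j=1}^N\big(|\xi_1^j-1|-|\xi_1^j+1|\big)\Big|,$$

where $\xi_1^j$ are the observations of $\xi_1$. This is of order $l/\sqrt N$.

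## 6. Conclusion

For ordered or jointly concave integrands, under the stated distributional conditions, the first-order stability interval of [7] can be replaced by an interval of quadratic width with an explicit endpoint. In the ordered case this holds at almost every translate. As in [7], only the one-dimensional marginals enter.

The Wasserstein and Fortet–Mourier bounds of Kaňková and Houda [8] and of Rachev and Römisch [12] estimate the whole change in value. So do the problem-dependent transport bounds of Peyrousset and Tran [11]. First-order sensitivities of worst-case values over Wasserstein balls were found by Bartl, Drapeau, Obłój and Wiesel [1] and, for conic recourse, by Lei, Shu and Sun [9]. The coefficients $m_i$ in Corollary 1 are of that kind; our contribution is the uniform quadratic remainder.

The closest second-order theory is that of Shapiro [16], Römisch and Schultz [13], and Dentcheva and Römisch [5]. It gives Lipschitz stability of solutions and second-order directional derivatives of the value. It covers more general recourse, but relies on quadratic growth or strong convexity. Sauldubois [15] obtains higher-order Wasserstein expansions for smooth functionals. Theorem 1 assumes no growth, convexity or smoothness in the decision. Theorem 2 assumes no growth or smoothness, and its bound is exact.

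Several ideas in the proofs have earlier sources. The comparison of solutions in Lemma 3 is an instance of Topkis's monotone comparative statics [18]. Removing degeneracy by generic or random perturbations is familiar from, among others, Drusvyatskiy and Lewis [6] and Beier and Vöcking [2]. The first step in Theorem 2 adapts the envelope argument of Benveniste and Scheinkman [3]. Bounding the loss of a single newsvendor by a horizontal deviation times a vertical one is standard; see Chen and Ma [4].

## REFERENCES

[1] Bartl, D., S. Drapeau, J. Obłój and J. Wiesel (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, **477**, 20210176.

[2] Beier, R., and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, **35**(4), 855–881.

[3] Benveniste, L.M., and J.A. Scheinkman (1979). On the differentiability of the value function in dynamic models of economics. *Econometrica*, **47**(3), 727–732.

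[4] Chen, Z., and W. Ma (2024). Survey of data-driven newsvendor: unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

[5] Dentcheva, D., and W. Römisch (2000). Differential stability of two-stage stochastic programs. *SIAM J. Optim.*, **11**(1), 87–112.

[6] Drusvyatskiy, D., and A.S. Lewis (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, **139**, 2519–2527.

[7] Kaňková, V. (1994). On the stability in stochastic programming – generalized simple recourse problems. *Informatica*, **5**(1–2), 55–78.

[8] Kaňková, V., and M. Houda (2015). Thin and heavy tails in stochastic programming. *Kybernetika*, **51**(3), 433–456.

[9] Lei, H., Q. Shu and H. Sun (2026). Joint first-order sensitivity analysis of two-stage Wasserstein distributionally robust optimization with conic recourse. arXiv:2612.38542.

[10] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**(3), 1269–1283.

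[11] Peyrousset, N., and B. Tran (2026). Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087.

[12] Rachev, S.T., and W. Römisch (2002). Quantitative stability in stochastic programming: the method of probability metrics. *Math. Oper. Res.*, **27**(4), 792–818.

[13] Römisch, W., and R. Schultz (1996). Lipschitz stability for stochastic programs with complete recourse. *SIAM J. Optim.*, **6**(2), 531–547.

[14] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[15] Sauldubois, N. (2026). Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.

[16] Shapiro, A. (1994). Quantitative stability in stochastic programming. *Math. Programming*, **67**, 99–108.

[17] Steele, J.M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, **14**(2), 753–758.

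[18] Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.*, **26**(2), 305–321.
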